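# A polynomial method for the upper bound of optimal value in separable interval quadratic programs on generalized networks

Claude

*Autonomous unpublished manuscript*

**Abstract** For an interval convex quadratic program with nonnegative variables and $k$ equations, the upper bound of the optimal values is the largest entry of either of two lists of $2^k$ numbers. We ask whether the two lists are equally hard to search, and show that they are not. Suppose that the objective is separable and the constraints have the sign pattern of a generalized network. Then one list is supermodular whenever all scenarios are feasible. For rational data this leads to a polynomial algorithm for the upper bound, with no feasibility or duality assumption, even when the arc gains are intervals. An algorithm that sees only the other list must read all $2^k$ entries in the worst case. Changing the sign of one matrix entry, or admitting one cross term in the objective, makes the problem NP-hard.

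**Keywords:** Quadratic programming; Interval systems; Optimal value range; Generalized networks; Supermodularity

**Mathematics Subject Classification (2020)** 65G40; 90C20; 90C35; 90C60

## 1 Introduction

A basic task in interval programming is to find the range of the optimal values [1–4]. For an interval convex quadratic program (IvQP) with nonnegative variables, the lower bound is the value of one convex program [2]. The upper bound is NP-hard, already for linear programs in which only the right-hand sides are intervals [1, 5]. The standard tractable cases are programs with no interval equations or a fixed number of them [2–4], and basis stable linear programs [6].

There are two formulas for the upper bound of an IvQP with $k$ equations. Hladík [2] takes the maximum over $2^k$ dual programs, assuming a zero duality gap. Li, Xia and Li [3] take the maximum over $2^k$ primal scenarios and need no such assumption. They also observe that the two lists of values can differ even when their maxima agree. We ask whether this difference matters: *can one list be searched quickly when the other cannot?*

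The answer is yes. We write Hladík's list in a primal form that needs no duality assumption. For a separable objective and generalized network constraints with all scenarios feasible, this list is supermodular (Theorem 3.1). For rational data the upper bound, finite or not, can then be computed in polynomial time, with intervals allowed in the gains, supplies, capacities and costs (Theorem 3.2). On the same class, reading only the scenario values of [3] can require all $2^k$ of them (Theorem 4.1). A single exception to either structural hypothesis gives NP-hardness (Theorem 5.1).

The closest earlier work concerns exact constraint matrices. The optimal value of an ordinary convex network flow problem is supermodular in the supplies [7, 8], and supermodularity in the right-hand side has been used in robust optimization [9]. With interval gains the scenario values lose this property (Example 1), and to our knowledge no polynomial method was known. Our lattice argument follows Topkis [10]. A related reduction to submodular minimization is used for indicator variables in [11]. The largest *finite* optimal value is a different quantity when some scenario is infeasible. It is NP-hard on ordinary networks [12] (see also [13]) and is not considered here.

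## 2 Preliminaries

An interval matrix is a set $\mathbf B=[\underline B,\overline B]=\{B\mid \underline B\le B\le\overline B\}$, with center $B_c$ and radius $B_\Delta$. Interval vectors are defined in the same way. We write $e$ for the vector of ones and $T_y=\operatorname{diag}(y)$. The vector $\operatorname{sgn}w$ has entry $1$ where $w_i\ge0$ and $-1$ elsewhere.

We consider the IvQP

$$\mathrm{Min}\Big\{\tfrac12x^T\mathbf Qx+\mathbf c^Tx \;\Big|\; \mathbf Ax\le\mathbf b,\ \mathbf Bx=\mathbf d,\ x\ge0\Big\},\tag{1}$$

where $\mathbf B$ has $k$ rows and $n$ columns, $\underline Q$ and $\overline Q$ are symmetric, and every $Q\in\mathbf Q$ is positive semidefinite. A *scenario* is an independent choice of all coefficients from their intervals. Its optimal value is $\infty$ if it is infeasible and $-\infty$ if it is unbounded. The infimum and supremum of the optimal values of all scenarios are denoted by $\underline f$ and $\overline f$.

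For $y\in\{\pm1\}^k$ put

$$q(x)=\tfrac12x^T\overline Qx+\overline c^Tx,\qquad B_{ye}=B_c-T_yB_\Delta,\qquad d_y=d_c+T_yd_\Delta .$$

The two lists that we compare are

$$f_y=\inf\{q(x)\mid \overline Ax\le\underline b,\ B_{ye}x=d_y,\ x\ge0\},\tag{2}$$

$$h_y=\inf\{q(x)\mid \overline Ax\le\underline b,\ T_y(B_{ye}x-d_y)\ge0,\ x\ge0\}.\tag{3}$$

We call $f_y$ a *scenario value* and $h_y$ a *relaxed value*. In (3), the $i$th equation is replaced by $(\underline Bx)_i\ge\overline d_i$ if $y_i=1$, and by $(\overline Bx)_i\le\underline d_i$ if $y_i=-1$. The Dorn dual of (3) is

$$\mathrm{Max}\{-\tfrac12u^T\overline Qu-\underline b^Tv-d_y^Tw\mid \overline Qu+\overline A^Tv+B_{ye}^Tw+\overline c\ge0,\ v\ge0,\ T_yw\le0\}.$$

This is Hladík's program for the sign vector $-y$ (see [2] and Section 5 of [3]). Its value is $h_y$ unless it and (3) are both infeasible.

**Theorem 2.1.** *([2] for $\underline f$, [3] for $\overline f$) We have*

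$$\underline f=\inf\{\tfrac12x^T\underline Qx+\underline c^Tx\mid \underline Ax\le\overline b,\ \underline Bx\le\overline d,\ \overline Bx\ge\underline d,\ x\ge0\},\qquad \overline f=\max_{y\in\{\pm1\}^k}f_y .$$

The following facts on convex quadratic programs are standard.

**Theorem 2.2.** *([14–16]) Consider the minimization of $\frac12x^TQx+c^Tx$ over a polyhedron, where $Q$ is symmetric positive semidefinite and the data are rational.*

*(i) The optimal value, finite or infinite, can be computed in polynomial time.*

*(ii) If it is finite, it is attained at a rational point of polynomial encoding length.*

*(iii) If it is $-\infty$, there are a feasible point $x^0$ and a recession direction $r$ of the polyhedron, both rational of polynomial encoding length, with $Qr=0$ and $c^Tr\le-1$.*

Let $\vee$ and $\wedge$ denote the componentwise maximum and minimum. A function $g$ on $\{\pm1\}^k$ or on $\mathbb R^k$ is *supermodular* if, for all $y$ and $y'$,

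$$g(y)+g(y')\le g(y\vee y')+g(y\wedge y').\tag{4}$$

**Theorem 2.3.** *Let $g:\{\pm1\}^k\to\mathbb R$ be supermodular and given by an evaluation oracle.*

*(i) ([16]) If its values are rational, with a known bound $L$ on their encoding length, a maximizer can be found in time polynomial in $k$ and $L$.*

*(ii) ([17]) A maximizer can be found deterministically with $O(k^5)$ evaluations.*

## 3 Computing the upper bound

We first check that the relaxed values always give the upper bound. The proof is Rohn's convex hull argument [1, 18].

**Proposition 3.1.** *For every IvQP (1) we have $h_y\le f_y$ for all $y$, and*

$$\overline f=\max_{y\in\{\pm1\}^k}h_y.$$

*In particular, every maximizer $y$ of $h$ satisfies $f_y=\overline f$.*

Proof: Program (3) is a relaxation of (2), and (2) is a scenario. Hence $h_y\le f_y\le\overline f$.

Let $t$ be a real number greater than all $h_y$. If there is no such number, we are done. For each $y$ choose a feasible point $x^y$ of (3) with $q(x^y)<t$. Fix a scenario $(A,B,b,c,d,Q)$. Since $x^y\ge0$,

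$$T_y(Bx^y-d)\ge T_y(B_{ye}x^y-d_y)\ge0.$$

The convex hull of the vectors $Bx^y-d$ contains $0$. Otherwise some $w$ would satisfy $w^T(Bx^y-d)<0$ for all $y$, whereas $y=\operatorname{sgn}w$ gives $w^T(Bx^y-d)=|w|^TT_y(Bx^y-d)\ge0$.

So some convex combination $x$ of the points $x^y$ satisfies $Bx=d$. It also satisfies $x\ge0$ and $Ax\le\overline Ax\le\underline b\le b$. By convexity of $q$, we have $\frac12x^TQx+c^Tx\le q(x)<t$. Thus $\overline f\le t$. $\square$

Call an inequality of $\overline Ax\le\underline b$ a *bound* if it involves at most one variable. Let $\mathbf M$ be the interval matrix formed by the remaining rows of $\overline A$ and all rows of $\mathbf B$.

**Definition 3.1.** The constraints of (1) are of *network type* if, after some rows of $\mathbf M$ are multiplied by $-1$, each column has at most one entry containing a positive number and at most one entry containing a negative number. They are *oriented* if this can be achieved without changing any row of $\mathbf B$.

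After these sign changes, a column has either at most one nonzero entry, or two nonzero entries of which one lies in $[0,\infty)$ and the other in $(-\infty,0]$. Each column with two nonzero entries prescribes whether its two rows receive equal or opposite signs. A graph search therefore recognizes network type and finds the signs. Multiplying an interval equation by $-1$ only replaces $y_i$ by $-y_i$ in both lists, so constraints of network type can always be made oriented.

**Theorem 3.1.** *Let $\overline Q$ be diagonal, let the constraints be of network type and oriented, and let all scenarios be feasible. Then $y\mapsto h_y$ is supermodular, with values in $[-\infty,\infty)$.*

Proof: (i) The bounds and $x\ge0$ define a nonempty product $X=X_1\times\dots\times X_n$ of closed intervals. Add the bounds $x\le Re$. For all large $R$, each of the finitely many programs (3) remains feasible, and its value tends to $h_y<\infty$ as $R\to\infty$. Inequality (4) passes to this limit. It therefore suffices to prove (4) when $X$ is nonempty and compact. We do this without assuming feasibility, so from now on the values lie in $(-\infty,\infty]$.

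(ii) An inequality $a^Tx\le\beta$ is the relaxed form of the exact equation $a^Tx=\beta$ with sign $-1$. It is also the relaxed form of $-a^Tx=-\beta$ with sign $1$. Replace each inequality other than a bound by whichever of these equations has the sign required in Definition 3.1. The original list is obtained from the new list by fixing the new coordinates of $y$, and fixing coordinates preserves (4). So we may assume that $\mathbf M=\mathbf B$.

(iii) Write $q(x)=\sum_jq_j(x_j)$, and for $t\in\mathbb R$ define

$$q_j^*(t)=\max_{\xi\in X_j}\,(t\xi-q_j(\xi)),\qquad \delta_i(t)=\max(\underline d_it,\overline d_it),\qquad \beta_{ij}(t)=\min(\underline B_{ij}t,\overline B_{ij}t).$$

Each $q_j^*$ is finite and convex. For $w\in\mathbb R^k$ put

$$p_j(w)=\sum_i\beta_{ij}(w_i),\qquad \psi(w)=\sum_i\delta_i(w_i)-\sum_jq_j^*(p_j(w)).$$

Let $W_y=\{w\mid T_yw\ge0\}$. For $w\in W_y$ we have $(d_y)_iw_i=\delta_i(w_i)$ and $(B_{ye})_{ij}w_i=\beta_{ij}(w_i)$. Since $X$ is compact and convex, the minimax theorem [19, Corollary 37.3.2] gives

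$$h_y=\inf_{x\in X}\sup_{w\in W_y}\big(q(x)-w^T(B_{ye}x-d_y)\big)=\sup_{w\in W_y}\psi(w).\tag{5}$$

The same function $\psi$ occurs for every $y$. Only the orthant changes.

(iv) We show that $\psi$ is supermodular on $\mathbb R^k$. A term depending on at most one coordinate satisfies (4) with equality. It remains to consider a column $j$ with two nonzero entries, $\mathbf B_{ij}\subseteq[0,\infty)$ and $\mathbf B_{lj}\subseteq(-\infty,0]$, and to prove

$$q_j^*(p_j(w\vee w'))+q_j^*(p_j(w\wedge w'))\le q_j^*(p_j(w))+q_j^*(p_j(w')).\tag{6}$$

If $(w_i,w_l)$ and $(w'_i,w'_l)$ are componentwise comparable, the two sides are equal. Otherwise we may assume $w_i>w'_i$ and $w_l<w'_l$. Then

$$p_j(w\vee w')=\beta_{ij}(w_i)+\beta_{lj}(w_l'),\qquad p_j(w\wedge w')=\beta_{ij}(w'_i)+\beta_{lj}(w_l).$$

The function $\beta_{ij}$ is nondecreasing and $\beta_{lj}$ is nonincreasing. Hence these two numbers lie in $[p_j(w'),p_j(w)]$. Their sum is $p_j(w)+p_j(w')$, so (6) follows from the convexity of $q_j^*$.

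(v) If $w\in W_y$ and $w'\in W_{y'}$, then $w\vee w'\in W_{y\vee y'}$ and $w\wedge w'\in W_{y\wedge y'}$. By (iv) and (5),

$$\psi(w)+\psi(w')\le\psi(w\vee w')+\psi(w\wedge w')\le h_{y\vee y'}+h_{y\wedge y'}.$$

Taking the suprema over $w$ and $w'$ completes the proof. $\square$

The main result allows both infeasible and unbounded scenarios.

**Theorem 3.2.** *Let (1) have rational data, a diagonal matrix $\overline Q$ and constraints of network type. Then $\overline f\in\mathbb Q\cup\{\pm\infty\}$ and a vector $y$ with $f_y=\overline f$ can be computed in polynomial time.*

Proof: Orient the constraints. By Proposition 3.1 and Theorem 2.2(i), it suffices to find a maximizer of $h$.

(i) We first remove the value $-\infty$. The encoding lengths of the programs (3) are bounded by a common polynomial in the input length. By Theorem 2.2 we can therefore compute a positive integer $N$ of polynomial encoding length, independent of $y$, which bounds in absolute value:

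- the value $h_y$ and the coordinates of some optimal solution, if $h_y$ is finite;
- the number $q(x^0)$ and the coordinates of $x^0$ and $r$ from Theorem 2.2(iii), if $h_y=-\infty$.

In the second case, the point $x=x^0+(2N+1)r$ is feasible and $q(x)\le q(x^0)-(2N+1)<-N$. Its coordinates are at most $R=2N(N+1)$.

Add the bounds $x\le Re$, and denote the new relaxed values by $\hat h_y$. If $h_y>-\infty$, then $\hat h_y=h_y\ge-N$. If $h_y=-\infty$, then $-\infty<\hat h_y<-N$. Hence every maximizer of $\hat h$ is a maximizer of $h$.

(ii) Next we detect the value $\infty$. If the bounds and $x\ge0$ are inconsistent, every $y$ is a maximizer. Otherwise form an auxiliary program from the truncated one. For each row $i$ of $\mathbf M$, introduce variables $u_i^+,u_i^-\ge0$ and add $u_i^+-u_i^-$ to the left-hand side. Replace the objective by $\sum_i(u_i^++u_i^-)$.

Each new column has one nonzero entry, so the constraints are still of network type and oriented. All scenarios are feasible and the objective is nonnegative. The relaxed values $\rho_y$ of the auxiliary program are therefore finite, and $\rho$ is supermodular by Theorem 3.1. Since these values are attained, $\rho_y>0$ holds exactly when $\hat h_y=\infty$.

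By Theorems 2.2 and 2.3(i), we can find a maximizer of $\rho$ in polynomial time. If its value is positive, it also maximizes $\hat h$.

(iii) Otherwise all $\hat h_y$ are finite. By Proposition 3.1 all scenarios of the truncated program are feasible, so $\hat h$ is supermodular by Theorem 3.1. A second application of Theorems 2.2 and 2.3(i) finds a maximizer. $\square$

Taking the zero objective gives a tractable case of strong solvability, which is co-NP-hard in general [1].

**Corollary 3.1.** *For a rational interval system $\mathbf Ax\le\mathbf b$, $\mathbf Bx=\mathbf d$, $x\ge0$ of network type, one can decide in polynomial time whether every scenario is solvable, and find an unsolvable scenario if there is one.*

Together with the formula for $\underline f$ in Theorem 2.1, we also obtain the following.

**Corollary 3.2.** *Consider the generalized flow problem*

$$\mathrm{Min}\Big\{\sum_j\big(\tfrac12\mathbf q_jx_j^2+\mathbf c_jx_j\big)\;\Big|\;\sum_{j\text{ leaves }i}x_j-\sum_{j\text{ enters }i}\boldsymbol\gamma_jx_j=\mathbf d_i\ \text{ for all nodes } i,\ \ 0\le x\le\mathbf u\Big\},$$

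*where arcs may also enter or leave the network from outside. If all intervals have rational endpoints and $\mathbf q_j,\boldsymbol\gamma_j\subseteq[0,\infty)$, then $\underline f$ and $\overline f$ can be computed in polynomial time.*

## 4 Relations between the two lists

We now compare algorithms that choose sign vectors adaptively and receive only the corresponding entries of one list. Let $\mathcal N_k$ be the class of programs (1) with $k$ equations that satisfy the hypotheses of Theorem 3.1 and have an upper bound on every variable.

**Theorem 4.1.** *(i) On $\mathcal N_k$, the upper bound can be determined deterministically from $O(k^5)$ relaxed values $h_y$.*

*(ii) A deterministic algorithm that determines the upper bound on $\mathcal N_k$ from scenario values $f_y$ alone must read $2^k$ of them in the worst case. A randomized algorithm that is correct with probability at least $2/3$ must read at least $2^k/3$ in the worst case. This holds even if $\mathbf Q=0$ and the constraints are fixed and known.*

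Proof: (i) All $h_y$ are finite on $\mathcal N_k$. Apply Proposition 3.1, Theorem 3.1 and Theorem 2.3(ii).

(ii) Take variables $x,z\in\mathbb R^k$ and the constraints

$$[1,2]x_i-z_i=0\quad(i=1,\dots,k),\qquad e^Tz\le1,\qquad 0\le x\le e,\qquad 0\le z\le e.$$

They are of network type and oriented, and $x=z=0$ solves every scenario. In the scenario indexed by $y$, we have $x_i=z_i$ if $y_i=1$ and $x_i=z_i/2$ if $y_i=-1$. The vector $z$ ranges over the simplex $z\ge0$, $e^Tz\le1$.

For $y^*\in\{\pm1\}^k$, let $P(y^*)$ be the program with these constraints and the objective

$$\sum_{i:\,y_i^*=1}(2x_i-3z_i)-\sum_{i:\,y^*_i=-1}2x_i .$$

After $x$ is eliminated, the coefficient of $z_i$ is $-1$ if $y_i=y_i^*$ and $-2$ otherwise. Hence $f_{y^*}=-1$, and $f_y=-2$ for all $y\ne y^*$. So $P(y^*)$ has upper bound $-1$.

Let $P_0$ be the program with the objective $-2e^Tz$. All its scenario values, and its upper bound, equal $-2$.

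If a deterministic algorithm does not read the entry $y^*$ on $P_0$, it behaves identically on $P(y^*)$ and is wrong on one of the two programs. It must therefore read all $2^k$ entries on $P_0$.

Suppose that a randomized algorithm reads at most $t$ entries, and choose $y^*$ uniformly at random. For each choice of the random bits, the runs on $P_0$ and $P(y^*)$ differ for at most $t$ vectors $y^*$. So the algorithm answers $-2$ on $P(y^*)$ with probability at least $2/3-t/2^k$. This probability is at most $1/3$, which gives $t\ge2^k/3$. $\square$

## 5 Sharpness of the hypotheses

Call a matrix with entries in $\{0,\pm1\}$ an *incidence matrix* if each column has at most one $1$ and at most one $-1$.

To treat linear objectives we need a small network whose cost imitates a square. The following one is the counting network of Disser and Skutella [20], which builds on Zadeh [21], with adjusted costs. Let $\varphi$ be the function that equals $s^2$ at each integer $s$ and is linear between consecutive integers.

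**Proposition 5.1.** *For every $\ell\ge0$ there is a network $\Gamma_\ell$ with $4\ell+1$ arcs, and integer capacities and costs at most $2^{\ell}$, in which the least cost of a source–sink flow of value $s$ is $\varphi(s)$ for all $s\in[0,2^\ell]$.*

Proof: The network $\Gamma_0$ is one arc of capacity $1$ and cost $1$. Suppose that $\Gamma_\ell$ has source $\sigma$ and sink $\tau$, and put $\mu=2^\ell$. To obtain $\Gamma_{\ell+1}$, add a new source $\sigma'$, a new sink $\tau'$ and four arcs of capacity $\mu$. The arcs $(\sigma',\sigma)$ and $(\tau,\tau')$ have cost $0$. The arcs $(\sigma',\tau)$ and $(\sigma,\tau')$ have cost $2\mu$.

Consider a flow of value $s\in[0,2\mu]$ that sends $v\ge0$ through $\Gamma_\ell$ and $u_1,u_2$ along the two new arcs of cost $2\mu$. Then $s=v+u_1+u_2$, $v+u_1\le\mu$ and $v+u_2\le\mu$. Hence $v\le\min(s,2\mu-s)$, and equality can be attained with $u_1=u_2$.

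For given $v$ the least cost is $\varphi(v)+2\mu(s-v)$. This decreases in $v$, since the slopes of $\varphi$ on $[0,\mu]$ are at most $2\mu-1$. So the minimum is $\varphi(s)$ for $s\le\mu$. For $s\ge\mu$ it is $\varphi(2\mu-s)+4\mu(s-\mu)$, which equals $s^2$ at integers and is linear between them. $\square$

**Theorem 5.1.** *Computing $\overline f$ is NP-hard in each of the following cases, even if only $\mathbf d$ is inexact, all inequalities are bounds and every scenario has a finite optimal value.*

*(i) $B$ is an incidence matrix, and $Q$ has rank one and only one pair of nonzero off-diagonal entries.*

*(ii) $Q=0$, and $B$ is obtained from an incidence matrix by changing the sign of one entry.*

Proof: Let $G$ be a simple graph on $\{1,\dots,\nu\}$ with adjacency matrix $(\varepsilon_{ij})$. In each case we construct, in polynomial time, a program whose upper bound is the independence number of $G$. Put

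$$a_i=\nu4^i,\qquad \Lambda=\sum_ia_i,\qquad K_i=a_i+\nu,\qquad a(S)=\sum_{i\in S}a_i .$$

(i) The variables are $\xi_i,\eta_i\in[0,a_i]$, $\zeta_{ij}\in[0,1]$ for $i\ne j$, and $r_i,r_i',s_1,s_2\ge0$. We use the abbreviations

$$U_i=\xi_i+\sum_{j\ne i}\zeta_{ij}+r_i,\qquad V_j=\eta_j+\sum_{i\ne j}\zeta_{ij}+r'_j,\qquad s=s_1+s_2 .$$

The equations are

$$U_i=[0,K_i],\qquad -V_j=[-K_j,0],\qquad s_1-\sum_i\xi_i=0,\qquad \sum_j\eta_j-s_2=0,\tag{7}$$

for $i,j=1,\dots,\nu$. The objective is

$$s^2-4\Lambda s-\sum_{i\ne j}(4a_ia_j+\varepsilon_{ij})\zeta_{ij}+\sum_i\frac{4\Lambda a_i-2a_i^2+1}{K_i}\,U_i+\sum_j\frac{4\Lambda a_j-2a_j^2}{K_j}\,V_j .\tag{8}$$

The matrix of (7) is an incidence matrix, and the only quadratic term is $(s_1+s_2)^2$. Every scenario has a feasible point in which only the variables $r_i,r_j'$ may be nonzero, and its feasible set is bounded.

By Theorem 2.1 it suffices to consider scenarios in which every right-hand side is an endpoint. Such a scenario is described by the sets $S=\{i\mid U_i=K_i\}$ and $S'=\{j\mid V_j=K_j\}$. It forces $\xi_i=0$ for $i\notin S$, $\eta_j=0$ for $j\notin S'$, and $\zeta_{ij}=0$ unless $i\in S$ and $j\in S'$. All other variables $\xi_i,\eta_j,\zeta_{ij}$ can be at their upper bounds simultaneously, because $a_i+\nu-1\le K_i$.

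This choice is optimal. Indeed, the last two sums in (8) are constant on the feasible set, each $\zeta_{ij}$ has a negative coefficient in the remaining part, and $s^2-4\Lambda s$ decreases on $[0,2\Lambda]$. At this point $s=a(S)+a(S')$. Using

$$\sum_{i\in S,\ j\in S',\ i\ne j}a_ia_j=a(S)a(S')-\sum_{i\in S\cap S'}a_i^2,$$

we find that the optimal value is

$$F(S,S')=\big(a(S)-a(S')\big)^2-2\sum_{i\in S\triangle S'}a_i^2+|S|-\sum_{i\in S,\ j\in S'}\varepsilon_{ij}.\tag{9}$$

Suppose that $S\ne S'$, and let $l$ be the largest element of $S\triangle S'$. Then $|a(S)-a(S')|\le\frac43a_l$, so

$$F(S,S')\le\Big(\frac{16}9-2\Big)a_l^2+\nu\le-\frac{32}{9}\nu^2+\nu<0 .$$

Suppose that $S=S'$. Then $F(S,S)=|S|-2m(S)$, where $m(S)$ is the number of edges inside $S$. Deleting one end of each such edge leaves an independent set of size at least $|S|-m(S)$. So $F(S,S)$ is at most the independence number, with equality for a largest independent set. This proves (i).

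(ii) Use $s\ge0$ as a variable in place of $s_1$. The third equation of (7) becomes

$$s-\sum_i\xi_i-s_2=0 .$$

Take the least $\ell$ with $2^\ell\ge2\Lambda$, so that $\ell=O(\nu)$. Add the arc variables of $\Gamma_\ell$ with their capacities. At each node of $\Gamma_\ell$ except the sink, require outflow minus inflow to be zero, counting $s$ as inflow at the source. In (8), replace $s^2$ by the linear cost of the flow in $\Gamma_\ell$.

Now $Q=0$. The column of $s_2$ has two nonzero entries, both equal to $-1$, and changing one of them to $1$ gives an incidence matrix. Every scenario is still feasible and bounded.

By Proposition 5.1, minimizing over the new arc variables gives (8) with $\varphi(s)$ in place of $s^2$. The function $\varphi(s)-4\Lambda s$ decreases on $[0,2\Lambda]$, so the same values of $\xi,\eta,\zeta$ are optimal. Since $a(S)+a(S')$ is an integer, the optimal value is again (9). $\square$

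In (ii), deleting the exact equation $\sum_j\eta_j-s_2=0$ leaves an incidence matrix. Thus one exact side constraint makes the upper bound of a linear network flow problem with interval supplies NP-hard.

## 6 Illustrative examples and remarks

**Example 1** Consider the IvQP

$$\begin{aligned}\min\ &8x_1^2-8x_3\\ \text{subject to}\ \ &[1,2]x_1=1,\\ &[1,2]x_2-x_1=0,\\ &[1,2]x_3-x_2=0,\\ &0\le x\le e.\end{aligned}$$

It satisfies the hypotheses of Theorem 3.1. With $x_0=1$, the relaxed form of the $i$th equation is $x_i\ge x_{i-1}$ if $y_i=1$, and $2x_i\le x_{i-1}$ if $y_i=-1$. The two lists are as follows.

| $y$ | $+++$ | $++-$ | $+-+$ | $+--$ | $-++$ | $-+-$ | $--+$ | $---$ |
|---|---|---|---|---|---|---|---|---|
| $f_y$ | $0$ | $4$ | $4$ | $6$ | $-2$ | $0$ | $0$ | $1$ |
| $h_y$ | $0$ | $4$ | $0$ | $6$ | $-8$ | $-4$ | $-8$ | $-1/8$ |

Both give $\overline f=6$, and the second list is supermodular. The first violates (4) for each of the three pairs of coordinates. For instance,

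$$f_{++-}+f_{+-+}=8>6=f_{+++}+f_{+--}.$$

Reversing coordinates does not help. Two of the three coordinates are then both reversed or both kept, and the violation for that pair remains.

**Example 2** Consider the program

$$\min\ -x_1\quad\text{subject to}\quad x_2=[-1,1],\quad x_1,x_2\ge0 .$$

The dual of every scenario is infeasible, so the dual formula would give $-\infty$. Its zero gap hypothesis fails here. The relaxed values are $h_{1}=-\infty$ and $h_{-1}=\infty$. Step (ii) in the proof of Theorem 3.2 finds $\rho_1=0$ and $\rho_{-1}=1$, and returns the correct value $\overline f=\infty$.

We close with two remarks on the scope of the lower bounds. Theorem 4.1(ii) concerns the information in the scenario values alone. It does not apply to algorithms that also inspect the objective or the optimal solutions.

The proof of Theorem 5.1 uses geometrically growing weights, as in Matsui's reduction for multiplicative programming [22]. It does not establish strong NP-hardness, and we leave open whether the two cases of that theorem admit pseudopolynomial algorithms.
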